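# Sharp solvability and global maximum principle for mean-field forward-backward stochastic systems with time-delayed generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recursive control problems whose generator depends on past values of $Y$ and $Z$. Let $Y$ be scalar, and let the generator be Lipschitz for the $L^1$-norm of a finite delay measure, which covers finitely many pointwise delays. We prove that delay in $Z$ requires no smallness assumption. Delay in $Y$ requires only that the horizon $T$ precede the first zero $T^*$ of the solution of an explicit deterministic delay equation, and this bound is optimal for the class. With two-sided Lipschitz constants, the same threshold governs generators that depend on the law of $Y$ but not on the past of $Z$.

For $T<T^*$, one pointwise delay and smooth coefficients, we then prove a global maximum principle with controlled diffusion and nonconvex control domain. The generator may contain the delayed $Z$ or the law of $Y$. Examples show that uniqueness can fail if it contains both, or if $Y$ is two-dimensional.

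**Key words:** Stochastic control; maximum principle; time-delayed generator; mean-field forward-backward equation; adjoint equation.

**MSC-classification:** 93E20; 60H10; 34K50.

## 1 Introduction

We consider the controlled system

$$
\begin{cases}
dX(t)=b(t,\mathbf X(t),\mathbb P_{\mathbf X(t)},v(t))\,dt+\sigma(t,\mathbf X(t),\mathbb P_{\mathbf X(t)},v(t))\,dW(t),\\
-dY(t)=f(t,\mathbf X(t),\mathbf Y(t),\mathbf Z(t),\mathbb P_{(\mathbf X(t),\mathbf Y(t))},v(t))\,dt-Z(t)\cdot dW(t),\\
Y(T)=\Phi(X(T),\mathbb P_{X(T)}).
\end{cases}\tag{1.1}
$$

A bold letter denotes a present and a delayed value, as in $\mathbf Z(t)=(Z(t),Z(t-l))$, and $\mathbb P_\xi$ is the law of $\xi$. The process $X$ takes values in $\mathbb R^n$, $Y$ is real, and $W$ is a $d$-dimensional Brownian motion. The value $X(0)$ and the history of $(X,Y,Z)$ on $[-l,0)$ are given. The control domain $U$ need not be convex, and the cost is $J(v)=Y(0)$. Three lines of research lead to this problem.

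First, Peng [18] proved the global maximum principle for controlled diffusions, and Hu [14] extended it to recursive costs that are nonlinear in $z$. Mean-field versions were obtained in [3] and [2].

Second, delay in the forward state was treated by Meng, Shi, Wang and Zhang [17] and by Guatteri and Masiero [10]. Mean-field terms were added in [11], and recursive costs by Li [16]. Our starting point is the paper of Hao and Meng [13], who consider (1.1) without $Y(t-l)$ and $Z(t-l)$. They suggest that dependence on the law of $Y(t-l)$ would bring nothing essentially new. None of these works treats delayed backward variables.

Third, Delong and Imkeller [7] introduced backward equations with time-delayed generators. They proved solvability for a small horizon or Lipschitz constant, and showed that existence and uniqueness can otherwise fail. Later work kept a smallness assumption [8, 1], or used an additive structure in the past of $Z$, from which a change of variables removes the delay [6]. The control theory of Chen and Huang [5] also rests on smallness. To our knowledge, neither a sharp solvability condition nor a principle of Peng's type has been available for these equations.

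We therefore ask for which data (1.1) defines a cost, and whether a global maximum principle holds throughout that range. There are two obstacles.

(i) The backward equation depends on the future through its terminal value and on the past through its generator. It cannot be solved on short intervals one after another, and neither can its adjoint. We show that the *logarithmic derivatives* of the adjoint solve an equation running in one direction of time, with a priori bounds. The resulting positive adjoint bounds $Y(t)$ by the data and the past of $(Y,Z)$.

(ii) A spike variation changes $Z$ by an amount of order one, and the delay feeds this change back into the equation. We separate it from the rest of the variation by a pathwise Volterra equation.

Our results for (1.1) are as follows. Suppose that the coefficients are smooth in the sense of (H4.1) below. Suppose also that $f$ does not depend on the law of $\mathbf Y$, and that its derivatives in $Y(t)$ and $Y(t-l)$ are bounded above by $A\in\mathbb R$ and $L\ge0$. Let $T^*$ be the first zero of

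$$
\varphi(t)=e^{-At}\sum_{0\le j\le t/l}\frac{(-Le^{Al})^j(t-jl)^j}{j!}.\tag{1.2}
$$

Then all such systems are uniquely solvable **if and only if $T<T^*$**, whatever the Lipschitz constants in $Z(t)$ and $Z(t-l)$. Moreover,

$$
T^*=\infty\iff Ll\,e^{Al}\le 1/e .
$$

Theorem 3.1 proves the solvability criterion for general delay measures, without smoothness.

For $T<T^*$, every optimal control $u$ satisfies, for each $v\in U$,

$$
\mathbb H(t,v,u(t-l))+\mathbf 1_{\{t\le T-l\}}\,\mathbb E\big[\mathbb H(t+l,u(t+l),v)\mid\mathcal F_t\big]\ge0\quad\text{a.e., a.s.}
$$

The Hamiltonian $\mathbb H$ is defined in (5.1). It contains a delayed control although the system has none, because a spike in $Z$ reenters the generator at time $t+l$.

Two points deserve emphasis.

a) Both results also hold when $f$ depends on the law of $\mathbf Y$ but not on $Z(t-l)$, with $A$ and $L$ now two-sided bounds. This includes the systems of [13], on every horizon and without their sign condition. It also shows that the law of $Y(t-l)$ does matter, since it can destroy solvability.

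b) Uniqueness can fail for two-dimensional $Y$, and for generators containing both $Z(t-l)$ and $\mathbb E[Y(t)]$. For distributed delays our Lipschitz condition is of $L^1$ type. We do not treat the weaker $L^2$ condition of [7], which is equivalent to ours for finitely many delays.

Section 2 collects preliminaries, and Section 3 solves the backward equation. Section 4 formulates the control problem and introduces the variational and adjoint equations. Section 5 expands the cost, and Section 6 proves the maximum principle. Section 7 gives an application. The Appendix contains one deferred proof and the two counterexamples.

## 2 Preliminaries

### 2.1 Derivative in the Wasserstein space

For a function $g(\theta,\mu)$ of a vector and a measure in $\mathcal P_2$, let $g_\mu(\theta,\mu;a)$ be its Lions derivative. We write $g\in C_b^{2,1}$ if $g_\theta$, $g_\mu$, $g_{\theta\theta}$, $g_{\theta\mu}$, $g_{\mu a}$ and $g_{\mu\mu}$ exist and are bounded and Lipschitz.

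Hats and tildes denote independent copies, and $\hat g_\mu=g_\mu(\theta,\mathbb P_\Lambda;\hat\Lambda)$. A star, as in $\hat g_\mu^*$, means that $\omega$ and $\hat\omega$ are exchanged. Differentiating $s\mapsto g(\theta+s\delta,\mathbb P_{\Lambda+s\xi})$ twice, as in [4], gives

$$
\begin{aligned}
g(\theta+\delta,\mathbb P_{\Lambda+\xi})-g(\theta,\mathbb P_\Lambda)={}&g_\theta\delta+\hat{\mathbb E}[\hat g_\mu\hat\xi]+\tfrac12g_{\theta\theta}(\delta,\delta)+\tfrac12\hat{\mathbb E}[\hat g_{\mu a}(\hat\xi,\hat\xi)]\\
&+\hat{\mathbb E}[\hat g_{\theta\mu}(\delta,\hat\xi)]+\tfrac12\hat{\mathbb E}\tilde{\mathbb E}[g_{\mu\mu}(\hat\xi,\tilde\xi)]+O\big(\rho^2(1\wedge\rho)\big),
\end{aligned}\tag{2.1}
$$

where $\rho=|\delta|+\|\xi\|_{L^3}$.

### 2.2 Function spaces

The filtration is the augmented filtration of $W$, and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. For a path $x$ on $[0,T]$, let $|x|_\infty$ and $|x|_2$ be its supremum and $L^2$ norms.

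For $\beta>1$, the space $\mathcal S^\beta$ consists of the adapted càdlàg processes with $|x|_\infty\in L^\beta$. The space $\mathcal H^\beta$ consists of the progressively measurable processes with $|z|_2\in L^\beta$. For $(y,z)$ or $(x,y,z)$, the norm $\|\cdot\|_\beta$ uses $\mathcal H^\beta$ for $z$ and $\mathcal S^\beta$ for the other components. Differences of solutions and variational processes are set to zero at negative times.

### 2.3 The critical horizon

Fix a finite measure $\alpha$ on $[0,\infty)$ with $\alpha(\{0\})=1$ and a constant $K$. Fix also a Borel function $k$ with $|k|\le K$ and $k\ge0$ on $(0,\infty)$. Let $\varphi$ solve

$$
\varphi'(t)=-\int k(r)\varphi(t-r)\,\alpha(dr),\qquad \varphi(0)=1,\qquad\varphi=0\ \text{on }(-\infty,0).\tag{2.2}
$$

Let $T^*\in(0,\infty]$ be its first positive zero. If $k=0$ on $(0,\infty)$, then $T^*=\infty$. The next fact is classical [12].

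**Lemma 2.1.** *Let $\alpha=\delta_0+\delta_l$, $k(0)=A$ and $k(l)=L$. Then $\varphi$ is given by (1.2), and $T^*=\infty$ if and only if $Lle^{Al}\le1/e$.*

**Proof.** Put $M=Le^{Al}$, which we may take positive. The function $\psi=e^{At}\varphi$ solves $\psi'(t)=-M\psi(t-l)$, which gives (1.2). Before $T^*$, the rate $\ell=-\psi'/\psi$ vanishes for $t<l$. For $t\ge l$ it equals $Me^{I(t)}$, where $I(t)=\int_{t-l}^t\ell$.

If $Ml\le1/e$, then $\ell<1/l$ as long as $I<1$. So $I$ never reaches $1$, and $\psi$ never vanishes.

Conversely, suppose $\psi>0$ on $[0,\infty)$. Integration over $[t,t+l/2]$ gives $\psi(t)\ge\frac{Ml}2\psi(t-l/2)$ for $t\ge l$, so $\ell$ is bounded. Its lower limit satisfies $\ell_*\ge Me^{l\ell_*}$, and hence $Ml\le1/e$. $\square$

## 3 Backward equations with delay

Fix $\beta>1$. A *generator* $F$ assigns a progressively measurable real process to each $(Y,Z)\in\mathcal S^\beta\times\mathcal H^\beta$, with $\int_0^T|F(0,0)|dt\in L^\beta$. Any prescribed history is regarded as part of $F$. We study

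$$
Y(t)=\xi+\int_t^T\big[F(Y,Z)(s)+g(s)\big]ds-\int_t^TZ(s)\cdot dW(s).\tag{3.1}
$$

Here $\xi$ is $\mathcal F_T$-measurable, $g$ is progressively measurable, and

$$
\|(\xi,g)\|:=\Big\||\xi|+\int_0^T|g|\,dt\Big\|_{L^\beta}<\infty.
$$

Given two pairs, write $(y,z)=(Y-Y',Z-Z')$ and $\delta F=F(Y,Z)-F(Y',Z')$. We impose one of the following conditions, $dt\otimes d\mathbb P$-a.e., for all pairs.

**(H3.1)**
$$\delta F(t)\le\int\big\{k(r)\,y(t-r)^++K\,y(t-r)^-+K|z(t-r)|\big\}\,\alpha(dr).$$

**(H3.2)** For some $k_1,k_2\ge0$ with $k_1+k_2=k$,
$$|\delta F(t)|\le K|z(t)|+\int\big\{k_1(r)|y(t-r)|+k_2(r)\,\mathbb E|y(t-r)|\big\}\,\alpha(dr).$$

Condition (H3.1) says that $F$ is Lipschitz and that its slope in $Y(t-r)$ is at most $k(r)$. The constant $K$ does not enter $T^*$.

**Theorem 3.1.**

i) *Let $T<T^*$, and assume (H3.1) or (H3.2). Then (3.1) has a unique solution in $\mathcal S^\beta\times\mathcal H^\beta$. Solutions for two sets of data satisfy*
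$$\|(Y-Y',Z-Z')\|_\beta\le C\|(\xi-\xi',g-g')\|,\tag{3.2}$$
*with $C$ depending only on $\beta,d,T,K,k,\alpha$.*

ii) *Let $T<T^*$ and assume (H3.1). If $\xi\ge\xi'$ and $g\ge g'$, then $Y(0)\ge Y'(0)$, with equality only if the data coincide.*

iii) *If $T\ge T^*$, each of the two classes contains a linear generator with deterministic coefficients for which both existence and uniqueness fail.*

In particular, an equation satisfying (H3.1) is well posed for every horizon and every $K$ if it is nonincreasing in, or independent of, the past of $Y$.

We begin with linear generators

$$
\mathcal L(y,z)(t)=\int c(t,r)\cdot(y,z)(t-r)\,\alpha(dr).
$$

Here $c=(c_1,c_2)$ is jointly measurable and progressive, with $-K\le c_1(t,r)\le k(r)$ and $|c_2|\le K$. Terms containing $c(t,r)$ with $t>T$ are read as zero.

The next lemma is the key step. Its fixed point equation is a stochastic counterpart of the generalized characteristic equation of oscillation theory [12].

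**Lemma 3.2.** *Let $T<T^*$. There are progressive processes $\lambda,\nu$, bounded by a constant depending only on $T,K,k,\alpha$, such that the solution of*
$$d\gamma=\gamma(\lambda\,dt+\nu\cdot dW),\qquad\gamma(0)=1,$$
*satisfies*
$$\gamma(t)\,(\lambda,\nu)(t)=\mathbb E_t\int\gamma(t+r)\,c(t+r,r)\,\alpha(dr).\tag{3.3}$$
*Moreover, $\gamma_{t,s}:=\gamma(s)/\gamma(t)$ satisfies $\mathbb E_t\gamma_{t,s}\le\varphi(T-s)/\varphi(T-t)$ for $t\le s\le T$.*

**Proof.** Put $\bar\gamma(t)=\varphi(T-t)>0$ and $\bar\lambda=\bar\gamma'/\bar\gamma$. By (2.2),

$$
\bar\lambda(t)=\int_{[0,T-t]}k(r)\frac{\bar\gamma(t+r)}{\bar\gamma(t)}\,\alpha(dr).
$$

Let $C_1=K\alpha([0,\infty))\max\bar\gamma/\min\bar\gamma$. Let $\mathcal C$ be the set of progressive pairs with $-C_1\le\lambda\le\bar\lambda$ and $|\nu|\le C_1$. It contains $(\bar\lambda,0)$. For a pair in $\mathcal C$, with associated process $\gamma$, define

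$$
\Psi(\lambda,\nu)(t)=\mathbb E_t\int_{[0,T-t]}\gamma_{t,t+r}\,c(t+r,r)\,\alpha(dr).
$$

The stochastic exponential of $\int\nu\cdot dW$ is a positive martingale, and $\lambda\le\bar\lambda$. Hence

$$
0<\mathbb E_t\gamma_{t,s}\le\bar\gamma(s)/\bar\gamma(t),
$$

*regardless of the size of $\nu$*. Both components of $\Psi(\lambda,\nu)$ are therefore bounded by $C_1$. The first is at most $\bar\lambda$, because $c_1\le k$, $k(r)\ge0$ for $r>0$, and $\gamma_{t,t}=1$. Thus $\Psi$ maps $\mathcal C$ into itself.

Suppose that two pairs in $\mathcal C$ differ by at most $\delta e^{N(T-t)}$. The usual estimate for linear SDEs with bounded coefficients gives

$$
\mathbb E_t|\gamma_{t,s}-\tilde\gamma_{t,s}|^2\le C\delta^2\int_t^Te^{2N(T-r)}dr\le\frac{C\delta^2}{2N}e^{2N(T-t)},
$$

with $C$ independent of $N$. For large $N$, the map $\Psi$ is thus a contraction for the norm $\operatorname{ess\,sup}e^{-N(T-t)}|\cdot|$. Its fixed point satisfies (3.3). $\square$

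**Lemma 3.3.** *Let $T<T^*$, and let $(y,z)\in\mathcal S^\beta\times\mathcal H^\beta$ solve (3.1) with $F=\mathcal L$. Then*

$$
\begin{aligned}
y(t)={}&\mathbb E_t\Big[\gamma_{t,T}\xi+\int_t^T\gamma_{t,s}g(s)\,ds\Big]\\
&+\int\!\!\int_{t-r}^t\mathbb E_t\big[\gamma_{t,s+r}c(s+r,r)\big]\cdot(y,z)(s)\,ds\,\alpha(dr),
\end{aligned}\tag{3.4}
$$

*and $\|(y,z)\|_\beta\le C\|(\xi,g)\|$.*

**Proof.** Since $|\gamma|_\infty$ has all moments, Itô's formula gives

$$
\gamma(t)y(t)=\mathbb E_t\Big[\gamma(T)\xi+\int_t^T\gamma\big(g+\mathcal L(y,z)-\lambda y-\nu\cdot z\big)ds\Big].
$$

A change of variables shows that

$$
\int_t^T\gamma\,\mathcal L(y,z)\,ds=\int\!\!\int_{t-r}^T\gamma(s+r)c(s+r,r)\cdot(y,z)(s)\,ds\,\alpha(dr).
$$

By (3.3), the part with $s\ge t$ cancels the terms in $\lambda$ and $\nu$ under $\mathbb E_t$. This proves (3.4).

Choose $\beta_0\in(1,\beta)$ and put

$$
\Xi=\sup_t\Big(\mathbb E_t\Big[\Big(|\xi|+\int_0^T|g|\,ds\Big)^{\beta_0}\Big]\Big)^{1/\beta_0}.
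$$

Doob's inequality gives $\|\Xi\|_{L^\beta}\le C\|(\xi,g)\|$. The conditional moments of $\sup_{s\ge t}\gamma_{t,s}$ are bounded, and so is the kernel in (3.4). By the conditional Hölder inequality,

$$
|y(t)|\le C\,\Xi+C\int_0^t(|y|+|z|)\,ds.\tag{3.5}
$$

We can now argue forward in time. Apply Gronwall's lemma to (3.5), and then use equation (3.1) on $[0,t]$. This yields

$$
\sup_{s\le t}|y(s)|+\sup_{s\le t}\Big|\int_0^sz\cdot dW\Big|\le C\,\Xi+C\int_0^t|z|\,ds.\tag{3.6}
$$

Let $N(t)=\|(\int_0^t|z|^2ds)^{1/2}\|_{L^\beta}$, with $N=0$ at negative times. Split the last integral in (3.6) at $t-\delta$. The Burkholder–Davis–Gundy inequality gives

$$
N(t)\le C\|(\xi,g)\|+C\sqrt T\,N(t-\delta)+C\sqrt\delta\,N(t).
$$

Choose $\delta$ with $C\sqrt\delta\le\frac12$. Finitely many iterations bound $N(T)$, and (3.6) then bounds $y$. $\square$

**Proof of Theorem 3.1.** In Steps 1 and 2, $(y,z)$ is the difference of two solutions and $(\xi,g)$ is the difference of their data.

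*Step 1: the estimate under (H3.1).* Apply (H3.1) in both orders. It places $\delta F$ between $\mathcal L^-(y,z)$ and $\mathcal L^+(y,z)$, whose coefficients are

$$
c_1^+=k\mathbf 1_{\{y>0\}}-K\mathbf 1_{\{y\le0\}},\qquad c_1^-=k\mathbf 1_{\{y\le0\}}-K\mathbf 1_{\{y>0\}},\qquad c_2^\pm=\pm Kz/|z|.
$$

Here $y$ and $z$ are evaluated at $t-r$, and $0/0=0$. A progressive convex combination of $c^+$ and $c^-$ gives $\delta F=\mathcal L(y,z)$. Lemma 3.3 proves (3.2). At $t=0$, formula (3.4) reads

$$y(0)=\mathbb E\Big[\gamma(T)\xi+\int_0^T\gamma g\,dt\Big],$$

which proves ii).

*Step 2: the estimate under (H3.2).* Similarly, $\delta F=\mathcal L(y,z)+m$, where $|c_1|\le k_1$, $c_2(t,r)=0$ for $r>0$, and

$$
|m(t)|\le\int k_2(r)\,\mathbb E|y(t-r)|\,\alpha(dr).
$$

The generator $\mathcal L$ satisfies (H3.1), a case settled by Steps 1 and 3. We may therefore write $y=y^0+y^1$, where $y^0$ and $y^1$ solve the linear equation with data $(\xi,g)$ and $(0,m)$.

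The process $m$ is bounded, and (3.4) now contains no $z$. Hence $y^1$ is bounded. Let $\rho$ be the least constant such that $|y^1|\le\rho\varphi$ on $[0,T]$, almost surely. Remove the term in $z$ by Girsanov's theorem. Then

$$
\begin{aligned}
|y^1(t)|&\le\rho\int_t^T\!\!\int k(r)\varphi(s-r)\,\alpha(dr)\,ds+C\|y^0\|_{\mathcal S^\beta}\\
&=\rho\,(\varphi(t)-\varphi(T))+C\|y^0\|_{\mathcal S^\beta}.
\end{aligned}
$$

Since $0<\varphi(T)\le\varphi(t)\le1$, it follows that

$$\rho\le(1-\varphi(T))\rho+C\|y^0\|_{\mathcal S^\beta}/\varphi(T).$$

Thus $|m|\le C\|(\xi,g)\|$, and Lemma 3.3 gives (3.2).

*Step 3: existence.* We use the continuation method [15]. Put $F_0(Y,Z)=k(0)Y$ under (H3.1), and $F_0=0$ under (H3.2). The equation for $F_0$ is solved by martingale representation. Every $F_s=sF+(1-s)F_0$, $0\le s\le1$, satisfies the same hypothesis as $F$.

Suppose that the equation for $F_s$ is solvable for all data. Send $(Y,Z)$ to its solution with data $(\xi,\,g+\delta(F-F_0)(Y,Z))$. By (3.2), this is a contraction for $\delta\le\delta_0$, with $\delta_0>0$ independent of $s$. Its fixed point solves the equation for $F_{s+\delta}$. Finitely many steps reach $F_1=F$.

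*Step 4: sharpness.* Let $T\ge T^*$ and

$$
F(Y,Z)(t)=\int\mathbf 1_{\{r=0\text{ or }t\le T^*\}}\,k(r)Y(t-r)\,\alpha(dr),
$$

with zero history. For (H3.2), replace $kY$ by $k_1Y+k_2\mathbb EY$. Then $(\varphi(t\wedge T^*),0)$ is a nonzero solution with zero data.

For any solution with $g=0$, we have $\mathbb EY(t)=Y(0)\varphi(t\wedge T^*)$, so $\mathbb EY(T)=0$. Hence there is no solution with $\xi=1$. $\square$

**Remark 3.4.** The proof of i) does not use that $\mathcal F_0$ is trivial. Part i) therefore holds on every interval $[s,T]$, with the same constant.

**Remark 3.5.** In [7] the convention is $Y(t)=Y(0)$ for $t<0$. Under (H3.1), Theorem 3.1 then holds with $T^*$ replaced by the first zero of the solution $\varphi_1$ of (2.2) with constant history $1$. Indeed, variation of constants gives

$$
\varphi_1(T)=\varphi(T)-\int_0^T\varphi(T-t)\int_{(t,\infty)}k\,d\alpha\,dt,
$$

so this zero is at most $T^*$. The convention adds a source $y(0)j(t)$, where $j(t)=\int_{(t,\infty)}c_1(t,r)\,\alpha(dr)$. By Lemma 3.2,

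$$1-\mathbb E\int_0^T\gamma j\,dt\ge\varphi_1(T)/\varphi(T)>0.$$

Thus (3.4) at $t=0$ bounds $y(0)$ and proves the comparison. The remaining steps are unchanged, with $\varphi_1$ in Step 4.

## 4 Formulation

Let $U$ be a nonempty Borel subset of a Euclidean space. The set $\mathcal U_{ad}$ consists of the progressive $U$-valued processes dominated by a random variable having all moments.

Write $\theta=(x,y,z)$, use primes for delayed variables, and put $\boldsymbol\theta=(\theta,\theta')$. The components of a Lions derivative are denoted $f_{\mu_y}$, $f_{\mu_{y'}}$, and so on.

**(H4.1)** The coefficients $b,\sigma,f$ are jointly measurable and progressive, and $\Phi$ is $\mathcal F_T$-measurable. They belong to $C_b^{2,1}$ in the state and measure variables, with bounds independent of $(\omega,t,v)$. At $(0,\delta_0)$ they are bounded by $C(1+|v|)$. The initial data are deterministic and bounded.

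**(H4.2)** There are $A\in\mathbb R$ and $L\ge0$ such that $T<T^*$, with $T^*$ as in Lemma 2.1, and one of the following holds.

(a) $f$ depends on the measure only through the law of $\mathbf X$, and $f_y\le A$, $f_{y'}\le L$.

(b) $f$ does not depend on $z'$, and $\|f_y\|_\infty+\|f_{\mu_y}\|_\infty\le A$, $\|f_{y'}\|_\infty+\|f_{\mu_{y'}}\|_\infty\le L$.

Both assumptions are in force in Sections 4–6. The forward equation is solved by Picard iteration. Given $X$, the backward equation satisfies (H3.1) in case (a) and (H3.2) in case (b). So (1.1) has a unique solution, with finite $\|\cdot\|_\beta$-norm for every $\beta\ge2$.

Fix $u\in\mathcal U_{ad}$, with solution $\Theta=(X,Y,Z)$, and put $\Lambda=(\mathbf X,\mathbf Y)$. Coefficients written without arguments are evaluated along $(\boldsymbol\Theta,\mathbb P_\Lambda,u)$. Let $\Delta b(t,v)$ and $\Delta\sigma(t,v)$ be the changes of $b$ and $\sigma$ when only $u(t)$ is replaced by $v$.

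### 4.1 Variational equations

Fix $v\in\mathcal U_{ad}$. For a Borel set $E_\varepsilon\subset[0,T]$ of measure $\varepsilon$, let $v^\varepsilon$ equal $v$ on $E_\varepsilon$ and $u$ elsewhere. Let $\Theta^\varepsilon=\Theta+\delta\Theta$ be the corresponding solution. Limits are taken along an arbitrary sequence of such sets with $\varepsilon\to0$, and $o_{\mathbb P}$ refers to convergence in probability.

Put $h(t)=\Delta\sigma(t,v^\varepsilon(t))$. Then $|h|\le\kappa\mathbf 1_{E_\varepsilon}$. Here and below, $\kappa\ge1$ denotes a random variable with all moments that does not depend on $E_\varepsilon$.

Let $w=(x,y,z)$ solve the system linearized *with the law frozen*:

$$
\begin{cases}
dx=b_{\mathbf x}\mathbf x\,dt+(\sigma_{\mathbf x}\mathbf x+h)\,dW,&x(0)=0,\\
-dy=f_{\boldsymbol\theta}\cdot\mathbf w\,dt-z\cdot dW,&y(T)=\Phi_xx(T).
\end{cases}\tag{4.1}
$$

Its generator satisfies (H3.1) in both cases of (H4.2).

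**Lemma 4.1.** *For every $\beta\ge2$,*
$$\|w\|_\beta+\|\delta\Theta\|_\beta=O(\sqrt\varepsilon),\qquad\|\delta\Theta-w\|_\beta=o(\sqrt\varepsilon).$$
*For each $t$, $\varepsilon^{-1/2}\delta\Lambda(t)\to0$ weakly in $L^2(\Omega)$.*

**Proof.** The first bound follows from the usual forward estimate and (3.2).

The processes $h/\sqrt\varepsilon$ are bounded in $\mathcal H^2$ and supported on sets of vanishing measure, so they tend weakly to zero. The map $h\mapsto(\mathbf x,\mathbf y)(t)\in L^2(\Omega)$ is linear and bounded. Therefore

$$
\varepsilon^{-1/2}(\mathbf x,\mathbf y)(t)\rightharpoonup0\quad\text{in }L^2(\Omega).\tag{4.2}
$$

Insert $\Theta+w$ into (1.1) with control $v^\varepsilon$, and consider the residuals. Outside $E_\varepsilon$, by (2.1), the residual of $f$ is

$$
\hat{\mathbb E}[\hat f_\mu\cdot(\hat{\mathbf x},\hat{\mathbf y})]+O(|\mathbf w|^2+\varepsilon).
$$

By (4.2), the first term divided by $\sqrt\varepsilon$ tends to zero pointwise and boundedly. The residuals of $b$, $\sigma$ and $\Phi$ have the same form, with only the forward variables present.

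On $E_\varepsilon$, the residual of $\sigma$ is $O(|\mathbf x|+\sqrt\varepsilon)$. Those of $b$ and $f$ are $O(\kappa+|\mathbf Z|+|\mathbf w|)$, and

$$\int_{E_\varepsilon}|\mathbf Z|\,dt\le\sqrt\varepsilon\,\Big(\int_{E_\varepsilon}|\mathbf Z|^2dt\Big)^{1/2}.$$

All residuals are thus $o(\sqrt\varepsilon)$: in $\mathcal H^2$ for $\sigma$, in $L^2(\Omega;L^1(0,T))$ for $b$ and $f$, and in $L^2$ for $\Phi$. The forward estimate and (3.2) give $\|\delta\Theta-w\|_2=o(\sqrt\varepsilon)$. Interpolation extends this to every $\beta$, and (4.2) gives the last assertion. $\square$

### 4.2 Adjoint equations

For a pair of processes $\mathbf a=(a,a')$, put

$$
\mathcal T[\mathbf a](t)=a(t)+\mathbf 1_{\{t\le T-l\}}\mathbb E_t[a'(t+l)].
$$

If $w$ is adapted and vanishes at negative times, then

$$
\mathbb E\int_0^T\mathcal T[\mathbf a]\cdot w\,dt=\mathbb E\int_0^T\mathbf a\cdot\mathbf w\,dt.\tag{4.3}
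$$

Define $H(t,\boldsymbol\theta,\mu,v)=p(t)\cdot b+q(t)\cdot\sigma+\Gamma(t)f$. Put $\bar H_{\mathbf x}=H_{\mathbf x}+\hat{\mathbb E}[\hat H^*_{\mu_{\mathbf x}}]$, and define $\bar H_{\mathbf y}$ in the same way. The first-order adjoint system is

$$
\begin{cases}
d\Gamma=\mathcal T[\bar H_{\mathbf y}]\,dt+\mathcal T[H_{\mathbf z}]\cdot dW,&\Gamma(0)=1,\\
-dp=\mathcal T[\bar H_{\mathbf x}]\,dt-q\,dW,&p(T)=\Gamma(T)\Phi_x+\hat{\mathbb E}[\hat\Gamma(T)\hat\Phi_\mu^*].
\end{cases}\tag{4.4}
$$

The *frozen* adjoint system is obtained by deleting all terms containing $\hat{\mathbb E}$. We denote its solution by $(\gamma,p^0,q^0)$ and its Hamiltonian by $H^0$.

**Lemma 4.2.** *Both systems have unique solutions, which lie in $\mathcal S^\beta\times\mathcal S^\beta\times\mathcal H^\beta$ for all $\beta\ge2$. The process $\gamma$ is the positive process of Lemma 3.2. In case (a), $\Gamma=\gamma$.*

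**Proof.** The equation for $\Gamma$ does not involve $(p,q)$. Consider (3.1) with

$$
F(y,z)=f_{\mathbf y}\cdot\mathbf y+f_{\mathbf z}\cdot\mathbf z+\hat{\mathbb E}[\hat f_{\mu_{\mathbf y}}\cdot\hat{\mathbf y}].
$$

By Theorem 3.1, the functional $(\xi,g)\mapsto y(0)$ is bounded for every exponent $\beta>1$. Hence

$$
y(0)=\mathbb E\Big[\Gamma_T\xi+\int_0^T\Gamma g\,dt\Big]\tag{4.5}
$$

for a random variable $\Gamma_T$ and a progressive process $\Gamma$, both integrable to every power.

Let $\tilde\Gamma$ start at $1$ and have the differential given by the right side of the first line of (4.4), computed from this $\Gamma$. Every square integrable Itô process $dy=a\,dt+z\cdot dW$ solves (3.1) with $\xi=y(T)$ and $g=-a-F(y,z)$. Compare (4.5) with Itô's formula for $\tilde\Gamma y$, using (4.3). We obtain

$$
\mathbb E[(\Gamma_T-\tilde\Gamma(T))y(T)]=\mathbb E\int_0^T(\Gamma-\tilde\Gamma)a\,dt.
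$$

Taking $a=0$ gives $\Gamma_T=\tilde\Gamma(T)$, and then $\Gamma=\tilde\Gamma$. Every solution satisfies (4.5) by Itô's formula, so it is unique. The frozen equation is (3.3).

The equation for $(p,q)$ is a linear anticipated BSDE [19] with a mean-field term. It is solved by contraction on short intervals, going backward from $T$. The anticipated terms are estimated by the dual Doob inequality

$$\Big\|\int\mathbb E_t|a(t)|\,dt\Big\|_{L^\beta}\le\beta\,\Big\|\int|a|\,dt\Big\|_{L^\beta}.\qquad\square$$

Put

$$
\pi=p^0/\gamma,\qquad\zeta(t,v)=\Delta\sigma(t,v)^\top\pi(t),\qquad\eta(t)=(0,0,h(t)^\top\pi(t)),
$$

with $\zeta=0$ and $\eta=0$ at negative times.

We turn to the second-order adjoint. Define

$$
G=H_{\boldsymbol\theta\boldsymbol\theta}+\hat{\mathbb E}[\hat H^*_{\mu a}],\qquad G_T=\Gamma(T)\Phi_{xx}+\hat{\mathbb E}[\hat\Gamma(T)\hat\Phi^*_{\mu a}],
$$

where the second term of $G$ acts on the variables $(\mathbf x,\mathbf y)$. Set

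$$
\mathcal Q(w,\tilde w)=G_T(x(T),\tilde x(T))+\int_0^TG(t)(\mathbf w(t),\tilde{\mathbf w}(t))\,dt.
$$

By (H4.1),

$$
|G_T|\le\kappa,\qquad|G(t)(\mathbf w,\tilde{\mathbf w})|\le C\big(|q(t)|+\mathbb E|q(t)|\big)|\mathbf x||\tilde{\mathbf x}|+\kappa|\mathbf w||\tilde{\mathbf w}|.\tag{4.6}
$$

Let $w^{s,i}=(x^{s,i},y^{s,i},z^{s,i})$ vanish before $s$ and solve (4.1) on $[s,T]$, with $h=0$ and with $x^{s,i}(s)$ the $i$-th unit vector. By Remark 3.4, $\|w^{s,i}\|_\beta$ is bounded uniformly in $s$. Following the idea of [9], we define the second-order adjoint by

$$
P_{ij}(s)=\mathbb E_s\big[\mathcal Q(w^{s,i},w^{s,j})\big].\tag{4.7}
$$

It is bounded in every $L^\beta$. It is continuous in $L^2$ by Section 8.1, so it has a progressive version.

The next lemma shows that $\eta$ is the only part of $w$ that concentrates on $E_\varepsilon$.

**Lemma 4.3.** *There are a random linear operator $\mathsf R$ and a measurable process $\Pi\ge0$ with $|\Pi|_2<\infty$ a.s., neither depending on $E_\varepsilon$, with the following properties. The operator maps each bounded Borel path $x$ to a path with first component $x$, and*
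$$|\mathsf Rx(t)|\le\Pi(t)|x|_\infty,\qquad|\mathsf Rx|_2\le|\Pi x|_2.\tag{4.8}$$
*Moreover $w^{s,i}=\mathsf Rx^{s,i}$, and the solution of (4.1) satisfies*
$$|w-\eta-\mathsf Rx|_2=o_{\mathbb P}(\sqrt\varepsilon).\tag{4.9}$$

**Proof.** Let $a=H^0_{\theta'}$ on $[0,T]$, and $a=0$ after $T$. By Itô's formula and the frozen adjoint system, $\gamma y-p^0\cdot x$ vanishes at $T$ and has drift

$$
\mathbb E_t[a(t+l)]\cdot w(t)-a(t)\cdot w(t-l)-q^0(t)\cdot h(t).
$$

By martingale representation, write

$$
\mathsf a(t,s):=\mathbb E_t[a(s+l)]=\mathsf a(0,s)+\int_0^t\mathsf b(r,s)\,dW(r).
$$

The kernels $\mathsf a$ and $\mathsf b$ are square integrable on $\Omega\times[0,T]^2$. Put

$$m(t)=\int_{t-l}^t\mathsf a(t,s)\cdot w(s)\,ds.$$

Then $m(T)=0$. Since $\mathsf a(t,s)=a(s+l)$ for $s\le t-l$, the stochastic Fubini theorem gives

$$
dm=\big[\mathsf a(t,t)\cdot w(t)-a(t)\cdot w(t-l)\big]dt+\Big(\int_0^t\mathsf b(t,s)^\top w(s)\,ds\Big)\cdot dW.
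$$

Consequently

$$
\bar y(t):=\gamma y-p^0\cdot x-m=\mathbb E_t\int_t^Tq^0\cdot h\,ds.
$$

Let $\bar z$ be its martingale integrand. Since

$$\int_0^T|q^0||h|\,dt\le\kappa\sqrt\varepsilon\,\Big(\int_{E_\varepsilon}|q^0|^2dt\Big)^{1/2},$$

we have $\|(\bar y,\bar z)\|_2=o(\sqrt\varepsilon)$. Solve for $y$ and compare martingale parts. With $\nu$ from Lemma 3.2, this gives

$$
\begin{aligned}
y&=\gamma^{-1}\big(p^0\cdot x+m+\bar y\big),\\
z&=h^\top\pi-\nu y+\gamma^{-1}\Big((q^0)^\top x+(\sigma_{\mathbf x}\mathbf x)^\top p^0+\int_0^t\mathsf b(t,s)^\top w(s)\,ds+\bar z\Big).
\end{aligned}
$$

Substitute the first line into the second, and adjoin the identity $x=x$. The result has the form

$$
w=\eta+\mathsf D\mathbf x+\mathsf Vw+r,\qquad|r|_2=o_{\mathbb P}(\sqrt\varepsilon).
$$

Almost surely, $\mathsf D$ is a square integrable matrix function and $\mathsf V$ is a Volterra operator with square integrable kernel. Such an operator has spectral radius zero on $L^2(0,T)$. Define

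$$\mathsf Rx=(I-\mathsf V)^{-1}\mathsf D\mathbf x.$$

This formula and the identity $\mathsf Rx=\mathsf D\mathbf x+\mathsf V\mathsf Rx$ give (4.8) for a suitable $\Pi$.

We have $w-\eta-\mathsf Rx=(I-\mathsf V)^{-1}(\mathsf V\eta+r)$. The path $\eta$ is supported in $E_\varepsilon$ and $|\eta|_2\le\kappa\sqrt\varepsilon$. The $L^2$ norm of the kernel of $\mathsf V$ on $[0,T]\times E_\varepsilon$ tends to zero. This proves (4.9).

For $w^{s,i}$, the same computation on $[s,T]$ has $\eta=r=0$. Hence $w^{s,i}=\mathsf Rx^{s,i}$. $\square$

## 5 Expansion of the cost functional

Define the Hamiltonian

$$
\begin{aligned}
\mathbb H(t,v,v')={}&p\cdot\Delta b(t,v)+q\cdot\Delta\sigma(t,v)+\tfrac12\operatorname{tr}\big(\Delta\sigma(t,v)^\top P(t)\Delta\sigma(t,v)\big)\\
&+\Gamma(t)\big[f(t,\mathbf X,\mathbf Y,\mathbf Z+\boldsymbol\zeta,\mathbb P_\Lambda,v)-f(t)-f_{\mathbf z}(t)\cdot\boldsymbol\zeta\big],
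\end{aligned}\tag{5.1}
$$

where $\boldsymbol\zeta=(\zeta(t,v),\zeta(t-l,v'))$. It vanishes at $(u(t),u(t-l))$, and it does not depend on $v'$ when $t<l$.

The following lemma replaces Itô's formula for the square of the variation. It is proved in the Appendix.

**Lemma 5.1.** *We have*
$$\mathbb E\,\mathcal Q(w-\eta,w-\eta)=\mathbb E\int_0^T\operatorname{tr}(h^\top Ph)\,dt+o(\varepsilon).$$

**Theorem 5.2.** *Under (H4.1) and (H4.2),*
$$J(v^\varepsilon)-J(u)=\mathbb E\int_0^T\mathbb H(t,v^\varepsilon(t),v^\varepsilon(t-l))\,dt+o(\varepsilon).$$

**Proof.** *Step 1: an exact identity.* Apply Itô's formula to $\Gamma\,\delta Y-p\cdot\delta X$. Then use (4.3), and exchange $\omega$ and $\hat\omega$. This gives

$$
J(v^\varepsilon)-J(u)=\mathbb E\Big[\mathcal E_T+\int_0^T\mathcal E(t)\,dt\Big],\tag{5.2}
$$

where

$$
\begin{aligned}
\mathcal E(t)&=H(t,\boldsymbol\Theta^\varepsilon,\mathbb P_{\Lambda^\varepsilon},v^\varepsilon)-H(t)-H_{\boldsymbol\theta}\cdot\delta\boldsymbol\Theta-\hat{\mathbb E}[\hat H_\mu\cdot\widehat{\delta\Lambda}],\\
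\mathcal E_T&=\Gamma(T)\big(\Phi(X^\varepsilon(T),\mathbb P_{X^\varepsilon(T)})-\Phi-\Phi_x\delta X(T)-\hat{\mathbb E}[\hat\Phi_\mu\widehat{\delta X}(T)]\big).
\end{aligned}
$$

*Step 2: uniform integrability.* Put $\varrho=\delta\Theta-\eta$. Let $\chi_\varepsilon$ be $[0,1]$-valued processes tending to zero in measure for $dt\otimes d\mathbb P$. We claim that

$$
\mathbb E\Big[\kappa\int_0^T\chi_\varepsilon|\boldsymbol\varrho|^2dt\Big]=o(\varepsilon).\tag{5.3}
$$

By Lemmas 4.1 and 4.3, the integral is at most

$$
2|x|_\infty^2\int_0^T\chi_\varepsilon|\boldsymbol\Pi|^2dt+o_{\mathbb P}(\varepsilon)=o_{\mathbb P}(\varepsilon).
$$

It is also $O(\varepsilon)$ in every $L^\beta$. This proves (5.3).

*Step 3: the spike and its delayed copy.* Let $D=(E_\varepsilon\cup(E_\varepsilon+l))\cap[0,T]$, and put

$$
\mathcal E^0(t)=H(t,\boldsymbol\Theta+\boldsymbol\eta,\mathbb P_\Lambda,v^\varepsilon)-H(t)-H_{\boldsymbol\theta}\cdot\boldsymbol\eta.
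$$

This process vanishes outside $D$. The Lipschitz bounds give

$$
|\mathcal E-\mathcal E^0|\le C(|q|+\kappa)\big(|\delta\mathbf X|+\mathbb E|\delta\Lambda|\big)+\kappa|\boldsymbol\varrho|.
$$

By the Cauchy–Schwarz inequality and (5.3) with $\chi_\varepsilon=\mathbf 1_D$,

$$
\mathbb E\int_D|\mathcal E-\mathcal E^0|\,dt\le C\varepsilon\Big(\mathbb E\int_D(|q|+\kappa)^2dt\Big)^{1/2}+C\sqrt\varepsilon\Big(\mathbb E\Big[\kappa\int_D|\boldsymbol\varrho|^2dt\Big]\Big)^{1/2}=o(\varepsilon).
$$

*Step 4: the remaining times.* Outside $D$ we have $v^\varepsilon=u$ and $\delta\boldsymbol\Theta=\boldsymbol\varrho$. Expand $\mathcal E$ there, and also $\mathcal E_T$, by (2.1).

The remainders from $b$, $\sigma$ and $\Phi$ contribute $O(\varepsilon^{3/2})$. The remainder from $f$ contributes $o(\varepsilon)$, by (5.3) with $\chi_\varepsilon=1\wedge(|\boldsymbol\varrho|+\sqrt\varepsilon)$.

By the weak convergence in Lemma 4.1, $\varepsilon^{-1/2}\hat{\mathbb E}[\hat H_{\boldsymbol\theta\mu}\widehat{\delta\Lambda}]$ tends to zero pointwise. It is dominated by $C(|q|+\kappa)$, so it tends to zero in $L^2(dt\otimes d\mathbb P)$. The mixed term therefore contributes $o(\varepsilon)$. The same argument, applied to the inner expectation, disposes of $H_{\mu\mu}$. It also applies to the corresponding terms of $\Phi$.

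After exchanging $\omega$ and $\hat\omega$ in the terms with $H_{\mu a}$ and $\Phi_{\mu a}$, we are left with

$$
\mathbb E\Big[\mathcal E_T+\int_{D^c}\mathcal E\,dt\Big]=\frac12\mathbb E\Big[G_T(\delta X(T),\delta X(T))+\int_{D^c}G(\boldsymbol\varrho,\boldsymbol\varrho)\,dt\Big]+o(\varepsilon).
$$

By (4.6) and (5.3), extending the last integral to $[0,T]$ costs $o(\varepsilon)$. By Lemma 4.1, so does replacing $\varrho$ by $w-\eta$. Hence (5.2) and Lemma 5.1 give

$$
J(v^\varepsilon)-J(u)=\mathbb E\int_0^T\Big[\mathcal E^0+\tfrac12\operatorname{tr}(h^\top Ph)\Big]dt+o(\varepsilon).
$$

The integrand equals $\mathbb H(t,v^\varepsilon(t),v^\varepsilon(t-l))$. $\square$

## 6 Stochastic maximum principle

**Theorem 6.1.** *Assume (H4.1) and (H4.2), and let $u$ be optimal. Let $(\Gamma,p,q)$, $\pi$ and $P$ be the adjoint processes of Section 4.2. Then, for every $v\in\mathcal U_{ad}$,*

$$
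\mathbb E\int_0^T\mathbb H(t,v(t),v(t-l))\,dt\ge0.\tag{6.1}
$$

*In particular, for every $v\in U$,*

$$
\mathbb H(t,v,u(t-l))+\mathbf 1_{\{t\le T-l\}}\mathbb E_t\big[\mathbb H(t+l,u(t+l),v)\big]\ge0\quad\text{a.e., a.s.}\tag{6.2}
$$

**Proof.** For $0\le s<l\wedge T$, put

$$
S(s)=\sum_{j\ge0:\ s+jl\le T}\mathbb E\,\mathbb H\big(s+jl,v(s+jl),v(s+jl-l)\big).
$$

For a Borel set $B\subset[0,l\wedge T)$, take $E_\varepsilon=(B+l\mathbb Z)\cap[0,T]$. Its measure is comparable to $|B|$. For $t\ge l$, it contains both of $t$ and $t-l$, or neither. Theorem 5.2 and optimality therefore give

$$\int_BS\,ds\ge-o(|B|).$$

If $S<-\delta<0$ on a set of positive measure, small subsets of that set would violate this inequality. Hence $S\ge0$ a.e., and integration gives (6.1).

Now fix $v\in U$ and $j\ge0$. Consider the progressive subset of $[jl,(j+1)l)\times\Omega$ on which (6.2) fails. Apply (6.1) to the control equal to $v$ on this set and to $u$ elsewhere. The left side of (6.1) is then the integral of the left side of (6.2) over the set. So the set is null. $\square$

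**Remark 6.2.** If $f$ does not depend on $z'$, the second term of (6.2) vanishes. Without delay and mean-field terms, division by $\Gamma>0$ gives the principle of [14].

**Remark 6.3.** The shift of $z$ must use the frozen adjoint $\pi$. The inequality stated in [13] uses the mean-field adjoint there, and needs this correction.

For example, take $U=\{0,1\}$, $X(0)=0$, $b=0$, $\sigma=v$, $\Phi=\mathbb EX(T)$ and $f=v-2z+\mathbb EY(t)$. Then $J(v)=\mathbb E\int_0^T\Gamma v\,dt$ with $\Gamma>0$, so $u=0$ is optimal. The first adjoint of [13] equals $e^{T-t}$, and its inequality at $v=1$ would read $1-2e^{T-t}\ge0$. In our notation $\pi=0$, and (6.2) reads $\Gamma v\ge0$.

## 7 Application to Finance

Consider a bank account with rate $r$ and a share with excess return $b_0$ and volatility $\sigma_0>0$. A fund with value $V$ holds the amount $v(t)$ in the share. It pays out at the rate $\rho V(t-l)$, and it is charged at the rate $c_0|v(t)-v(t-l)|$ for changing its position. Here $\rho,c_0\ge0$. Thus

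$$
dV=\big[rV(t)+b_0v(t)-\rho V(t-l)-c_0|v(t)-v(t-l)|\big]dt+\sigma_0v(t)\,dW.
$$

With $(Y,Z)=(V,\sigma_0v)$, replicating a claim amounts to solving (3.1). Condition (H3.1) holds with $k(0)=-r$ and $k(l)=\rho$. Theorem 3.1 and Lemma 2.1 give the following.

**Corollary 7.1.** *Suppose $\rho l\le e^{rl-1}$, and fix bounded deterministic histories. For every fee $c_0$, every maturity and every $\beta>1$, each claim in $L^\beta$ has a unique replicating pair $(V,v)\in\mathcal S^\beta\times\mathcal H^\beta$. The price $V(0)$ is strictly increasing in the claim.*

Next, let an investor choose $v$ from a finite set of positions, with discounted wealth $dX=v(b_0\,dt+\sigma_0\,dW)$. The cost is $Y(0)$, where

$$
-dY=\psi(Z(t),Z(t-l))\,dt-Z\,dW,\qquad Y(T)=-X(T).
$$

A choice such as $\psi(z,z')=c_0\sqrt{1+(z-z')^2}$ penalizes changes of risk exposure. For any $\psi\in C_b^{2,1}$, condition (H4.2)(a) holds on every horizon.

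Here $\Gamma$ is a positive martingale, $p=-\Gamma$, $q=-\mathcal T[\Gamma\psi_{\mathbf z}]$ and $\pi=-1$. The response $w^{s,1}$ equals $(1,-1,0)$ on $[s,T]$, so $P=0$. By (4.3), the term in $q$ cancels the linear term in (5.1) after integration. Thus an optimal $u$ satisfies

$$
\mathbb E\int_0^T\Gamma\,\Big\{\psi\big(\mathbf Z-\sigma_0(\mathbf v-\mathbf u)\big)-\psi(\mathbf Z)-b_0(v-u)\Big\}\,dt\ge0
$$

for all admissible $v$, with $v-u=0$ at negative times. The gain from changing the position at time $t$ is weighed against its penalties at both $t$ and $t+l$.

## 8 Appendix

### 8.1 The proof of Lemma 5.1

Put $\mathcal B(x,\tilde x)=\mathcal Q(\mathsf Rx,\mathsf R\tilde x)$ and

$$
\mathsf P_{ij}(s)=\mathcal B(x^{s,i},x^{s,j})=\mathcal Q(w^{s,i},w^{s,j}),
$$

so that $P(s)=\mathbb E_s\mathsf P(s)$. By (4.6) and (4.8),

$$
|\mathcal B(x,\tilde x)|\le[x][\tilde x],\qquad[x]^2:=\varpi_0|x(T)|^2+\int_0^T\varpi|x|^2dt,
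$$

for nonnegative random weights with $\varpi_0+\int_0^T\varpi\,dt<\infty$ a.s. Let $\Omega_R$ be the event that this sum is at most $R$.

*Step 1: continuity.* For every $M>0$,

$$
[x]^2\le\varpi_0|x(T)|^2+M|x|_2^2+|x|_\infty^2\int_0^T(\varpi-M)^+dt.
$$

Hence $[x_n]\to0$ in probability whenever $|x_n|_\infty$ is bounded in probability and $|x_n(T)|+|x_n|_2\to0$ in probability.

For an adapted input $\iota$, the solution of

$$
x(t)=\iota(t)+\int_0^tb_{\mathbf x}\mathbf x\,ds+\int_0^t\sigma_{\mathbf x}\mathbf x\,dW
$$

satisfies $\|x-\iota\|_{\mathcal S^\beta}\le C\|\iota\|_{\mathcal H^\beta}$, by Gronwall's lemma. The process $x^{s,i}$ corresponds to a unit step at $s$. So $\mathsf P$ is continuous in probability on $[0,T]$. Being bounded in every $L^\beta$, it is uniformly continuous in $L^2$.

*Step 2: discretization.* The solution $x$ of (4.1) has input $\int_0^\cdot h\,dW$. Put $t_j=jT/N$ and $\Delta_j=\int_{t_{j-1}}^{t_j}h\,dW$. Since $\Delta_j$ is $\mathcal F_{t_j}$-measurable, the input $\sum_j\Delta_j\mathbf 1_{[t_j,T]}$ produces

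$$
x^N=\sum_{j=1}^N\sum_{i=1}^n\Delta_j^i\,x^{t_j,i}.
$$

The two inputs agree at $T$ and are $O(\sqrt\varepsilon)$ in every $\mathcal S^\beta$. They differ by at most $C\sqrt{\varepsilon/N}$ in $\mathcal H^2$. By Step 1, $[x-x^N]/\sqrt\varepsilon\to0$ in probability as $N\to\infty$, uniformly in $E_\varepsilon$.

On $\Omega_R$ we have $[\cdot]^2\le R|\cdot|_\infty^2$, which provides uniform integrability. Thus

$$
\lim_{N\to\infty}\ \sup_{E_\varepsilon}\ \varepsilon^{-1}\,\mathbb E\big[\mathbf 1_{\Omega_R}|\mathcal B(x,x)-\mathcal B(x^N,x^N)|\big]=0.\tag{8.1}
$$

*Step 3: only the brackets remain.* Let $I,I'$ be scalar stochastic integrals with integrands bounded by $\kappa\mathbf 1_{E_\varepsilon}$. By Itô's formula,

$$I(T)I'(T)-\langle I,I'\rangle_T=\int_0^T\chi\cdot dW,$$

where $\chi$ is supported in $E_\varepsilon$ and $\|\chi\|_{\mathcal H^2}\le C\varepsilon$. For a fixed $\xi=\mathbb E\xi+\int_0^T a\cdot dW\in L^2$, it follows that

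$$
\Big|\mathbb E\Big[\xi\int_0^T\chi\cdot dW\Big]\Big|\le C\varepsilon\Big(\mathbb E\int_{E_\varepsilon}|a|^2dt\Big)^{1/2}=o(\varepsilon).
$$

For fixed $N$ and $R$, the variable $\mathbf 1_{\Omega_R}\mathcal B(x^N,x^N)$ is a finite sum of products $\xi\,\Delta_j^i\Delta_{j'}^{i'}$ with fixed $\xi\in L^2$. The brackets vanish for $j\ne j'$. Hence

$$
\mathbb E[\mathbf 1_{\Omega_R}\mathcal B(x^N,x^N)]=\sum_j\mathbb E\Big[\mathbf 1_{\Omega_R}\int_{t_{j-1}}^{t_j}\operatorname{tr}\big(h^\top\mathsf P(t_j)h\big)ds\Big]+o(\varepsilon).\tag{8.2}
$$

By Step 1, replacing $\mathsf P(t_j)$ by $\mathsf P(s)$ costs at most $\varepsilon\delta_N$, where $\delta_N\to0$. Let $\varepsilon\to0$ and then $N\to\infty$ in (8.1) and (8.2). We obtain

$$
\mathbb E[\mathbf 1_{\Omega_R}\mathcal B(x,x)]=\mathbb E\Big[\mathbf 1_{\Omega_R}\int_0^T\operatorname{tr}(h^\top\mathsf Ph)\,ds\Big]+o(\varepsilon).\tag{8.3}
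$$

*Step 4: removing the truncation.* The paths $w-\eta$ and $\mathsf Rx$ have the same first component. By (4.6) and (4.9),

$$\mathcal Q(w-\eta,w-\eta)-\mathcal B(x,x)=o_{\mathbb P}(\varepsilon).$$

On $\Omega_R$ this difference is $O(\varepsilon)$ in $L^2$. So (8.3) also holds with $\mathcal Q(w-\eta,w-\eta)$ on the left.

Both $\mathcal Q(w-\eta,w-\eta)$ and $\int_0^T\operatorname{tr}(h^\top\mathsf Ph)\,ds$ are $O(\varepsilon)$ in $L^2(\Omega)$. Dropping $\mathbf 1_{\Omega_R}$ therefore costs at most $C\varepsilon\,\mathbb P(\Omega_R^c)^{1/2}$. Let $R\to\infty$. Finally, $h$ is adapted, so $\mathsf P$ may be replaced by $P$. $\square$

### 8.2 Two counterexamples

In both examples $d=1$, $T=2l$, and the data and histories vanish. The generator is linear, with bounded adapted coefficients, and does not involve the past of $Y$. We exhibit a bounded nonzero solution.

**Example 8.1 (two-dimensional $Y$).** Identify $\mathbb R^2$ with $\mathbb C$, and let $M(t)=\exp(iW(t)+t/2)$. Take

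$$
F(Y,Z)(t)=\mathbf 1_{\{t>l\}}\frac{M(l)}{il\,M(t-l)}\,Z(t-l).
$$

The coefficient has modulus at most $e^{l/2}/l$. A solution is given by $(Y,Z)=(M,iM)$ on $[0,l]$ and $(Y,Z)=((2-t/l)M(l),0)$ on $(l,2l]$.

**Example 8.2 (delayed $Z$ together with the law of $Y$).** Let $\tau$ be the exit time of $W$ from $(-1,1)$, and let $B=\{\tau>l\}$. On $[0,l]$ put

$$Y^0(t)=2+W(t\wedge\tau),\qquad Z^0(t)=\mathbf 1_{\{t<\tau\}}.$$

After $l$, put $Z^0=0$. Let $Y^0$ decrease linearly to zero during $(l,3l/2]$ on $B^c$, and during $(3l/2,2l]$ on $B$. At all other times after $l$, keep it constant.

Then $\mathbb EY^0(t)\ge\mathbb P(B)>0$ on the first interval. On the second, $Z^0(t-l)=1$ on $B$. Hence $(Y^0,Z^0)$ solves (3.1) with

$$
F(Y,Z)(t)=\frac{2Y^0(l)}{l}\Big(\mathbf 1_{B^c}\mathbf 1_{(l,3l/2]}(t)\frac{\mathbb EY(t)}{\mathbb EY^0(t)}+\mathbf 1_B\mathbf 1_{(3l/2,2l]}(t)\,Z(t-l)\Big).
$$

So the two cases of (H4.2) cannot be merged, even for generators that are nondecreasing in the law of $Y$.
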